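# Exponential lower bounds for descent methods on the extensive form of two-stage nonconvex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage programs with $K$ scenarios, linear constraints and a capped-$\ell_1$ second-stage cost, where the size of each stage is fixed. Such programs can be solved globally in polynomial time through their value functions. We show that descent on the extensive form can be exponentially slower. With two first-stage and six second-stage variables, we construct an instance and a starting point from which every polygonal path in a slightly enlarged initial level set needs $2^K-1$ segments to reach a KKT point. This covers all convex majorization methods. It also covers the inexact successive difference-of-convex (SDC) method of Zhang and Wang, when the cap exceeds a constant multiple of $K^3$ determined by the method's parameters. For the classical difference-of-convex algorithm, one first-stage variable already forces $2^K$ iterations. With a larger but fixed second stage, it is PSPACE-hard to locate the first-stage decision that these descent methods reach from a given start. All data have polynomial bit length. The results concern exact KKT points and distances to them, not small KKT residuals.

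**Keywords:** Two-stage stochastic program, Difference-of-convex method, Lower bound, Value function, PSPACE-hardness

**MSC Classification:** 90C15, 90C26, 90C60

## 1 Introduction

Let there be $K$ equally likely scenarios, indexed by $[K]:=\{1,\dots,K\}$. For a rational cap $\theta>0$, the capped-$\ell_1$ penalty on $\mathbb R^{m_2}$ is
$$P(y):=\sum_{k=1}^{m_2}\min\{|(y)_k|,\theta\}.$$
We study the two-stage program
$$\min_{x\in X}\ \frac1K\sum_{i=1}^K\vartheta_i(x),\qquad \vartheta_i(x):=\min\{P(y):(x,y)\in Q_i\}.\tag{1}$$
Its extensive form, in the variable $w=(x,y_1,\dots,y_K)$, is
$$\min_{w\in\Phi}\ F(w):=\frac1K\sum_{i=1}^KP(y_i),\qquad \Phi:=\{w:(x,y_i)\in Q_i,\ i\in[K]\}.\tag{2}$$
The standing assumptions are the following.

**B1.** $X\subset\mathbb R^{m_1}$ is a box, and each $Q_i\subset X\times\mathbb R^{m_2}$ is a rational polytope that projects onto $X$.

**B2.** Each $Q_i$ is described by the budget equation $\sum_k(y)_k=m_2\theta$ and at most $s$ inequalities. The constraints of (2) have a Slater point.

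**B3.** The numbers $m_1$, $m_2$ and $s$ are constants, so only $K$ grows.

This is a small subclass of the two-stage conic model of Zhang and Wang [1]. The smooth costs and the first-stage regularizer vanish, the cones are orthants, and the second-stage regularizer is Lipschitz with a closed-form proximal mapping.

Building on Liu, Pong and Takeda [2], Zhang and Wang proposed the SDC method. It minimizes convex majorants of a Moreau approximation of the extensive form, and its accumulation points are KKT points. They count it as an advantage that the method avoids the value functions $\vartheta_i$, which are central to approaches such as that of Li and Cui [3]. They give no bound on the number of convex subproblems. We ask whether better majorants, step sizes or subproblem solvers could make this number polynomial in $K$.

The known iteration bounds are mostly stated in terms of a residual tolerance $\epsilon$. Zhang, Marumo, Pong and Takeda [4] obtained $O(\epsilon^{-3})$ for a single-loop SDC method with Lipschitz regularizers. Gratton and Toint [5] showed that the difference-of-convex algorithm (DCA) is no better than steepest descent in this sense. On polyhedral problems DCA terminates finitely [6], and for the capped-$\ell_1$ penalty it takes the form of multi-stage convex relaxation [7].

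The closest exponential lower bound known to us is Vattani's for $k$-means in the plane [8]. Roughgarden and Wang [9] proved that predicting the output of $k$-means is PSPACE-complete. Both results concern one specific iteration, and the number of centers, which play the role of first-stage variables, grows with the instance. Hardness for all algorithms is known for first- and second-order stationary points of general quadratic programs [10, 11]. Results of that kind are not to be expected for (1), which is solvable in polynomial time.

In this paper we show that avoiding the value function has an exponential price.

- With $(m_1,m_2)=(2,6)$, every descent sequence from a suitable start needs $2^K-1$ steps to reach a KKT point, even if small ascent and infeasibility are allowed (Theorem 9). This includes SDC when the cap is sufficiently large.
- With $(m_1,m_2)=(1,6)$, DCA can need $2^K$ iterations (Theorem 10).
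- With $m_1=2$ and a larger constant $m_2$, it is PSPACE-hard to approximate the first-stage decision reached by descent (Theorem 11).

In contrast, if the second-stage problems are solved globally before each DCA step, then $O(K^{m_1})$ steps always suffice (Proposition 3). The gap arises because a locally optimal recourse decision depends on the past, so the scenarios can serve as the memory of a machine. To our knowledge, these are the first superpolynomial lower bounds in $K$ for such methods with both stages of fixed size.

Several ideas are borrowed. Counting the segments of any polygonal path in a narrow region is how Allamigeon, Benchimol, Gaubert and Joswig [12] bound interior-point methods. Chains of gadgets with geometrically growing weights appear in [8]. A slightly tilted corridor that carries out a computation is Bennett's picture of Brownian computing [14]. The observation that backward moves do not change the outcome of a deterministic computation goes back to Lewis and Papadimitriou [15]. Fearnley and Savani [13] showed that the simplex method solves PSPACE-complete problems on its way to an easily computed optimum. What is new here is the realization by scenarios of constant size that communicate through only one or two real variables.

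Sect. 2 defines descent sequences and recalls SDC. Sect. 3 describes the KKT points and proves the upper bounds. Sect. 4 constructs the instances, and Sect. 5 derives the lower bounds.

## 2 Notation and preliminaries

Norms and distances are Euclidean unless marked otherwise, and $e$ is the all-ones vector. For a vector $z$ and an index set $S$, put $z(S):=\sum_{k\in S}(z)_k$. The symbol $\partial$ denotes the limiting subdifferential.

**Definition 1.** Let $w^0\in\Phi$ and $\omega\ge0$. A sequence $w^0,\dots,w^N$ is an *$\omega$-descent sequence with $N$ steps* if every point $w$ of every segment $[w^l,w^{l+1}]$ satisfies
$$\operatorname{dist}(w,\Phi)\le\omega,\qquad F(w)\le F(w^0)+\omega .$$

Nothing is assumed about how the points are computed. Suppose that $w^{l+1}\in\Phi$ does not increase some convex majorant of $F$ that is exact at $w^l$. Then $F\le F(w^l)$ on $[w^l,w^{l+1}]$. Thus every convex majorization method produces a $0$-descent sequence.

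We next recall what we need of SDC [1, Algorithm 1]. Its parameters include $\eta_1,\eta_2>0$ and a sequence $\rho_t\downarrow0$. Let $F_\rho$ be $F$ with $P$ replaced by its Moreau envelope. Each summand of $P$ is $1$-Lipschitz, so
$$F-m_2\rho/2\le F_\rho\le F.\tag{3}$$
Outer iteration $t$ starts from $w^{t,0}=w^0$. At $w^{t,l}$ it forms a convex function $F^{t,l}\ge F_{\rho_t}$ that agrees with $F_{\rho_t}$ at $w^{t,l}$. It accepts an approximate minimizer $w^{t,l+1}$ over $\Phi$ once
$$F^{t,l}(w^{t,l+1})\le F^{t,l}(w^{t,l})+\eta_2/(l+1)^2\tag{4}$$
and the natural residual of the subproblem's KKT system is at most $\eta_1\rho_t$. The last inner iterate is the outer iterate.

The convergence theorem in [1, Sect. 4.2] applies to (2), because $P$ is Lipschitz, the budget equations are independent, and there is a Slater point. It states that *every accumulation point of the outer iterates is a KKT point*.

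Write the constraints of (2) as $G(w)\in\mathcal K$, with $G$ affine and $\mathcal K$ a polyhedral cone. By Hoffman's error bound (see [16, Sect. 10]), multiplying $G$ by an integer of polynomial bit length ensures
$$\operatorname{dist}(w,\Phi)\le\operatorname{dist}(G(w),\mathcal K).$$
Our instances are always written in this way.

**Lemma 1.** *Let $w^0\in\Phi$ and $\omega_{\rm SDC}:=\eta_1\rho_0+2\eta_2+m_2(1+\rho_0/2)$. All SDC iterates lie within $\eta_1\rho_0$ of $\Phi$. If $\bar w\in\Phi$ and $\|w^{t,l}-\bar w\|\le1$, then $w^{t,0},\dots,w^{t,l},\bar w$ is an $\omega_{\rm SDC}$-descent sequence.*

*Proof.* For a multiplier $\Lambda$, the dual block of the natural residual is
$$\Lambda-\operatorname{Proj}_{\mathcal K^\circ}(\Lambda+G(w))=\operatorname{Proj}_{\mathcal K}(\Lambda+G(w))-G(w).$$
Hence the iterates lie within $\eta_1\rho_0$ of $\Phi$. By convexity, so do all the segments.

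By (4) and the convexity of $F^{t,j}$, we have $F_{\rho_t}\le F_{\rho_t}(w^{t,j})+\eta_2/(j+1)^2$ on $[w^{t,j},w^{t,j+1}]$. Summing and using (3) gives $F\le F(w^0)+2\eta_2+m_2\rho_0/2$ on these segments. The last segment adds at most $m_2$, because $F$ is $m_2$-Lipschitz. ∎

## 3 Optimality condition and upper bounds for (1)

For $S\subseteq[m_2]$, define the convex function
$$P_S(y):=\theta|S|+\sum_{k\notin S}|(y)_k|,$$
so that $P=\min_SP_S$. A *pattern* is a tuple $\mathbf S=(S_1,\dots,S_K)$ of such sets, and $F_{\mathbf S}(w):=\frac1K\sum_iP_{S_i}(y_i)$. We call $S$ *active* at $y$ if $P_S(y)=P(y)$. We call $\mathbf S$ active at $w$ if each $S_i$ is active at $y_i$.

As in [1], a point $w\in\Phi$ is a *KKT point* if there are $\lambda_i\in\partial P(y_i)$ such that $-\frac1K(0,\lambda_1,\dots,\lambda_K)$ lies in the normal cone of $\Phi$ at $w$.

**Lemma 2.** *A point $w\in\Phi$ is a KKT point if and only if it minimizes $F_{\mathbf S}$ over $\Phi$ for some pattern $\mathbf S$ active at $w$.*

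*Proof.* The limiting subdifferential of $\min\{|t|,\theta\}$ is that of $|t|$ when $|t|<\theta$. It is $\{0\}$ when $|t|>\theta$, and $\{0,\operatorname{sign}t\}$ when $|t|=\theta$. By separability, $\partial P(y)$ is the union of $\partial P_S(y)$ over the active sets $S$. Now apply the optimality condition for convex programs. ∎

We compare two methods, both started in $\Phi$.

**DCA.** Choose a pattern $\mathbf S$ active at $w$. Stop if $w$ minimizes $F_{\mathbf S}$ over $\Phi$. Otherwise replace $w$ by a minimizer and repeat.

**DCA with global recourse.** Put $\vartheta_{i,S}(x):=\min\{P_S(y):(x,y)\in Q_i\}$. Let $S_i$ be the first set, in a fixed order, that minimizes $\vartheta_{i,S}(x)$, and replace $y_i$ by a point attaining $\vartheta_{i,S_i}(x)$. Then $y_i$ solves the second-stage problem globally and $\mathbf S$ is active. Perform the DCA step with this pattern and repeat.

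**Proposition 3.** *Under B1–B3, both methods stop at a KKT point. DCA takes at most $2^{m_2K}$ steps, and DCA with global recourse takes $O(K^{m_1})$ steps. A global solution of (1) can be computed in polynomial time.*

*Proof.* In both methods $F$ never increases, and after a step with pattern $\mathbf S$ it is at most $\min_\Phi F_{\mathbf S}$. If $\mathbf S$ is chosen again, the method therefore stops. By Lemma 2 it stops at a KKT point. It remains to count the patterns that can be chosen, and there are $2^{m_2K}$ in all.

On $X$, each $\vartheta_{i,S}$ is the maximum of $O(1)$ affine functions, computable in polynomial time. Take the facet hyperplanes of $X$, and the hyperplanes on which two distinct such functions from the same scenario agree. These $O(K)$ hyperplanes form an arrangement with $O(K^{m_1})$ faces, which can be enumerated in polynomial time [17]. The pattern chosen by the second method is constant on each face in $X$, which gives the second bound.

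Finally, minimize $F_{\mathbf S}$ for each of these patterns by linear programming. One of them is the pattern chosen at an optimal $x$, so the best result is a global solution. ∎

## 4 Hard instances of (1)

We let $x$ be the position of the head of a machine. Scenario $i$ stores one cell of the machine, as the set of coordinates of $y_i$ that exceed the cap.

### 4.1 Chain machines

Fix integers $K\ge2$, $M\ge1$ and $m\ge4$. There are $K$ cells in a row, and *interface* $k\in[K-1]$ separates cells $k$ and $k+1$. A *signal* is a pair $\sigma=(k,a)$, where $a$ is an integer with $1\le|a|\le M$. It crosses interface $k$ to the right if $a>0$ and to the left if $a<0$.

Each state of cell $i$ is either a *left state*, which faces interface $i-1$, or a *right state*, which faces interface $i$. Cell $1$ has only right states, and cell $K$ has only left states. A *rule* of cell $i$ has the form
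$$r:(\alpha,\sigma)\mapsto(\beta,\sigma').$$
Here $\alpha\ne\beta$ are states, $\sigma$ enters the cell across the interface faced by $\alpha$, and $\sigma'$ leaves it across the interface faced by $\beta$.

**Definition 2.** These data form a *chain machine* if every cell satisfies three conditions:

1. There is at most one rule for each pair $(\alpha,\sigma)$.
2. The rules from left states to left states form no directed cycle.
3. There are at most $m$ states and rules in total.

The machine runs with one signal in transit. The receiving cell applies its rule, and the machine halts if there is none.

In each cell, identify the states and rules with distinct elements of $[m]$. The *modes* of a cell are the following subsets of $[m]$. Each state $\alpha$ gives a *waiting* mode $\{\alpha\}$. Each rule $r$ gives three *moving* modes: the receiving mode $\{\alpha,r\}$, the middle mode $\{r\}$ and the sending mode $\{r,\beta\}$.

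Let $X:=[0,10K]\times[-M,M]$, with coordinates $x=(u,v)$. Its diameter is at most $D:=10K+2M$. We place interface $k$ on the line $u=10k$. For $\sigma=(k,a)$, put
$$\sigma[t]:=(10k+t\operatorname{sign}a,\ a),$$
and let $\sigma[t,t']$ be the segment from $\sigma[t]$ to $\sigma[t']$.

Each rule gives four *doors*. These are the arrows below, and each is located at the point written on it:
$$\{\alpha\}\xrightarrow{\ \sigma[-1]\ }\{\alpha,r\}\xrightarrow{\ \sigma[3]\ }\{r\}\xrightarrow{\ \sigma'[-4]\ }\{r,\beta\}\xrightarrow{\ \sigma'[2]\ }\{\beta\}.\tag{5}$$

Each mode $S$ of cell $i$ has a *region* $A_i(S)$. For a moving mode it is the segment between its two doors, oriented as in (5). For a left state it is $X\cap\{u\le10i-11\}$. For a right state it is $X\cap\{u\ge10i+1\}$.

Three facts follow directly.

- Two modes of a cell share at most one door, and it lies in both regions.
- The horizontal extent of each moving region is between $1$ and $6$.
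- The doors of cell $i$ satisfy $u-10i\in\{-12,-11,-7,-6,-4,-3,1,2\}$. These numbers are distinct modulo $10$, so doors of different cells have different $u$-coordinates.

A *configuration* is a pattern $\mathbf S$ made of modes. Put $Z(\mathbf S):=\bigcap_iA_i(S_i)$. A *move* changes the mode of one cell through a door located in $Z(\mathbf S)$. It is *forward* if it follows the arrow in (5), and *backward* otherwise. The reverse of a move is again a move.

A configuration is *legal* if its moving cells are as in one row of the table below, all cells to their left wait in right states, and all cells to their right wait in left states.

| Type | Moving cells | $Z(\mathbf S)$ | Forward end $p(\mathbf S)$ |
|---|---|---|---|
| (a) | one, receiving $\sigma$ | $\sigma[1,3]$ | $\sigma[3]$ |
| (b) | one, in a middle mode | segment from $\sigma[3]$ to $\sigma'[-4]$ | $\sigma'[-4]$ |
| (c) | one, sending $\sigma$ | $\sigma[-4,-1]$ | $\sigma[-1]$ |
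| (d) | two, sending and receiving the same $\sigma$ | $\sigma[-1,2]$ | $\sigma[2]$ |

**Lemma 4.** *Let $\mathbf S$ be legal. Then $Z(\mathbf S)$ is as in the table, and every move from $\mathbf S$ leads to a legal configuration. There is at most one forward move, and its door is at $p(\mathbf S)$. There is none exactly when $\mathbf S$ has type (c) and the receiver has no rule for the signal.*

*Proof.* If only cell $i$ moves, the waiting cells impose $u\ge10i-9$ when $i>1$, and $u\le10i-1$ when $i<K$. This gives rows (a)–(c). In row (d) we have $\sigma[-4,2]\cap\sigma[-1,3]=\sigma[-1,2]$, and this segment lies in all the waiting regions.

A door of a waiting mode is at $\tilde\sigma[-1]$ for an entering signal $\tilde\sigma$, or at $\tilde\sigma[2]$ for a leaving one. In both cases $\tilde\sigma$ crosses the interface that the state faces. In type (b), $Z(\mathbf S)$ has horizontal distance at least $3$ from every interface, so it contains no such door. In the other types, $Z(\mathbf S)$ is horizontal and lies within $4$ of the interface of $\sigma$. It can therefore contain such a door only if $\tilde\sigma=\sigma$. This leaves the following moves.

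- In (a), the moving cell goes forward at $\sigma[3]$, giving (b). The sender may go backward at $\sigma[2]$ into a mode that sends $\sigma$, giving (d).
- In (b), the moving cell goes forward to (c) or backward to (a).
- In (c), the moving cell goes backward at $\sigma[-4]$, giving (b). The receiver goes forward at $\sigma[-1]$, giving (d), if it has a rule for $\sigma$. That rule is unique.
- In (d), no waiting cell faces the interface of $\sigma$. The sender goes forward at $\sigma[2]$, giving (a), or the receiver goes backward at $\sigma[-1]$, giving (c). The new waiting state faces that interface, as legality requires. ∎

The forward moves thus reproduce the run of the machine.

### 4.2 Potentials

We give each mode $S$ of cell $i$ an affine function $V_{i,S}$ of $u$ alone. By condition 2 of Definition 2, we can choose numbers $h_\alpha\in\{0,\dots,m-1\}$ for the left states that strictly decrease along rules between left states. Set
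$$V_{i,\{\alpha\}}:=\begin{cases}7h_\alpha,&\alpha\text{ a left state},\\ 7m(20i+3-2u),&\alpha\text{ a right state}.\end{cases}$$
A right state is left at $u=10i+1$, where its potential is $7m$. It is entered at $u=10i+2$, where its potential is $-7m$.

Consider a rule as in (5), and let $E$ be the value of $V_{i,\{\alpha\}}$ at the first door. In all cases, the value of $V_{i,\{\beta\}}$ at the last door is at most $E-7$. Let the potentials of the three moving modes fall along their regions from $E-1$ to $E-2$, from $E-3$ to $E-4$, and from $E-5$ to $E-6$. Then
$$V_{i,S'}(p)<V_{i,S}(p)\quad\text{for every door }S\xrightarrow{\ p\ }S'.\tag{6}$$
Finally, put $B:=100m$ and $V_{\mathbf S}:=\sum_iB^iV_{i,S_i}$.

**Lemma 5.** *For legal $\mathbf S$, the point $p(\mathbf S)$ is the unique minimizer of $V_{\mathbf S}$ on $Z(\mathbf S)$. In the graph of moves, the component of $\mathbf S$ is a tree, and exactly one of its configurations has no forward move.*

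*Proof.* Travel along $Z(\mathbf S)$ toward $p(\mathbf S)$. Each moving cell $i$ lowers $V_{\mathbf S}$ by at least $B^i/6$ per unit of horizontal distance. Cells in left states contribute constants. Cells in right states have indices below $i$, so they raise it at a total rate of at most
$$14m\sum_{j<i}B^j<\frac{14m}{B-1}B^i<\frac{B^i}6 .$$
This proves the first claim.

By (6), $\min_{Z(\mathbf S)}V_{\mathbf S}$ strictly decreases under forward moves. Hence each component contains a configuration without a forward move. If a component has $n$ configurations, of which $n_0\ge1$ have no forward move, then it has $n-n_0$ edges. Connectedness forces $n_0=1$, and the component is a tree. ∎

### 4.3 The second-stage polytopes

We build an instance with $m_1=d\in\{1,2\}$ and $m_2=m$. For $d=1$ we require $M=1$, and we delete the coordinate $v$ from all points and regions. Moves remain those defined in the plane. The table and Lemma 5 remain valid, because waiting regions and potentials depend only on $u$, and the two moving regions in (d) lie on one horizontal line.

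First take $\theta=1$. Scenario $i$ has a list of *sites* $g$. Each site has an integer position $p_g\in X$ and a vector $z_g\in\mathbb R^m$ with $e^Tz_g=0$. Each site is *attached* to at most two modes. There are three kinds.

1. Every door of cell $i$ is a site, attached to its two modes.
2. Every corner of a waiting region is a site attached to that mode, unless a door of that mode already lies there.
3. For every corner $p$ of $X$ and all $j\ne k$ in $[m]$, there is a site at $p$ attached to no mode. Its vector has entries $\frac12$ at $j$, $-\frac12$ at $k$, and zero elsewhere.

For the first two kinds and a small $\varepsilon>0$, define $z_g$ by
$$1-z_g(S)=\varepsilon B^iV_{i,S}(p_g)+\varepsilon^2\|p_g\|^2\quad\text{for every mode $S$ attached to $g$}.\tag{7}$$
The attached modes are $\{j\}$ alone, or $\{j\}$ and $\{j,k\}$. So (7) determines one or two entries. The remaining entries are taken equal to each other, with $e^Tz_g=0$. Set
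$$Q_i:=\operatorname{conv}\{(p_g,\ e+z_g):g\text{ a site of scenario }i\}.$$
The region $A_i(S)$ is the convex hull of the positions of the sites attached to $S$.

Let $\bar z_g$ be the value of $z_g$ at $\varepsilon=0$. For every subset $S\subseteq[m]$,
$$\bar z_g(S)=1\ \text{ if $g$ is attached to $S$},\qquad \bar z_g(S)\le1-1/m\ \text{ otherwise}.\tag{8}$$
Put $\kappa:=1/(20mD^2)$, and take $\varepsilon$ so small that
$$\|z_g-\bar z_g\|_1\le\kappa/K\quad\text{for all sites }g.\tag{9}$$
The entries of $\bar z_g$ are at least $-\frac12$, so all feasible $y_i$ are positive. Writing $y_i=e+z_i$, we obtain
$$F_{\mathbf S}(w)=m-1+\frac1K\sum_i\bigl(1-z_i(S_i)\bigr)\qquad(w\in\Phi).\tag{10}$$

One more condition on $\varepsilon$ is needed. Let $\Delta$ be the polytope of all $(x,\mu_1,\dots,\mu_K)$ in which each $\mu_i$ is a probability vector on the sites of scenario $i$ and $\sum_g\mu_{ig}p_g=x$. It does not depend on $\varepsilon$, and $\Phi$ is its image under $z_i=\sum_g\mu_{ig}z_g$.

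On $\Delta$, the sum in (10) equals $c_0+\varepsilon c_1+\varepsilon^2c_2$ for linear forms $c_0,c_1,c_2$ that depend on $\mathbf S$. Cramer's rule gives an integer $L$, polynomial in the size of the data and independent of $\mathbf S$, with the following property. The values of any $c_j$ at two vertices of $\Delta$ are either equal or differ by an amount in $[2^{-L},2^L]$. We require $\varepsilon\le2^{-2L-2}$. The vertices are then ordered lexicographically, so
$$\text{the minimizers of $c_0+\varepsilon c_1+\varepsilon^2c_2$ on $\Delta$ are the lexicographic minimizers of $(c_0,c_1,c_2)$.}\tag{11}$$

The sites of the third kind show that $Q_i$ contains the product of $X$ and a relative neighborhood of $e$ in $\{e^Ty=m\}$. This gives B1 and the Slater point in B2. The numbers of sites and facets of $Q_i$ are bounded in terms of $m$. For fixed $m$ and $M$, the instance is therefore computable in time polynomial in $K$.

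Fix a legal configuration $\mathbf S^0$ of type (a) in which cell $1$ receives $\sigma=(1,-1)$. Let $\mathbf S^0,\dots,\mathbf S^T$ be the maximal sequence of forward moves from it. Take $x^0:=\sigma[5/2]\in Z(\mathbf S^0)$. Define $w^0$ by choosing, in each scenario, weights that represent $x^0$ and are supported on sites attached to $S^0_i$.

For a general cap $\theta$, multiply $X$, all $Q_i$ and $w^0$ by $\theta$. This multiplies objective values and KKT points by $\theta$. The next two lemmas are stated for $\theta=1$.

**Lemma 6.** *The only pattern active at $w^0$ is $\mathbf S^0$. If $\mathbf S$ is legal and $w$ minimizes $F_{\mathbf S}$ over $\Phi$, then $x=p(\mathbf S)$. If moreover $\mathbf S$ has a forward move to $\mathbf S'$, then $\mathbf S'$ is the only pattern active at $w$.*

*Proof.* We begin with a claim. Suppose that $\mu_i$ is supported on sites attached to $S_i$, and that $x$ has distance at least $\frac12$ from all doors of cell $i$. Then $S_i$ is the only set active at $y_i$.

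To see this, let $S\ne S_i$. At most one site is attached to both sets, and it is a door. The other sites carry weight at least $1/(2D)$. By (8) and (9),
$$z_i(S_i)-z_i(S)\ge\frac1{2mD}-\kappa>0 .$$
This proves the claim, and with it the statement about $w^0$.

Now let $(x,\mu)\in\Delta$ represent a minimizer $w$, and apply (11). By (8), $c_0\ge0$, with equality exactly when each $\mu_i$ is supported on sites attached to $S_i$. On this face of $\Delta$, the point $x$ ranges over $Z(\mathbf S)\ne\emptyset$. Since the potentials are affine, (7) gives on this face
$$c_1=V_{\mathbf S}(x),\qquad c_2=\sum_{i,g}\mu_{ig}\|p_g\|^2 .$$
Lemma 5 yields $x=p(\mathbf S)$.

Suppose that the forward move uses the door $g$ of cell $j$, so that $p_g=x$. With $x$ fixed, $c_2$ is minimized separately in each scenario. By strict convexity of $\|\cdot\|^2$, the vector $\mu_j$ is supported on sites attached to $S_j$ and located at $x$.

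The only such site is $g$. This is clear if $S_j$ is a moving mode. If $S_j$ is a waiting mode, the doors leading into it have a different $u$-coordinate, and no corner site attached to $S_j$ lies at $x$. The position of a door leading out of it determines the signal, and hence the rule. For $d=1$ this last step uses $M=1$.

Thus $z_j=z_g$. By (6) and (7), $z_g(S'_j)>z_g(S_j)$, and by (8) and (9) no other set can be active. For $i\ne j$, the claim applies, because doors of different cells are at distance at least $1$. ∎

For a pattern $\mathbf S$, define the closed set
$$W(\mathbf S):=\{w\in\Phi:\ z_i(S_i)\ge1-3\kappa\text{ for all }i\}.$$

**Lemma 7.** *Let $d=2$.*

*(i) If $w\in\Phi$, $F(w)\le F(w^0)+\kappa/K$ and $\mathbf S$ is active at $w$, then $w\in W(\mathbf S)$.*

*(ii) If $w\in W(\mathbf S)$, then $\mathbf S$ is a configuration and $\operatorname{dist}(x,A_i(S_i))\le1/(5D)$ for all $i$.*

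*(iii) If $\mathbf S\ne\mathbf S'$ and $W(\mathbf S)\cap W(\mathbf S')\ne\emptyset$, then $\mathbf S$ and $\mathbf S'$ differ by one move.*

*Proof.* (i) By (8) and (9), the sum in (10) is at most $\kappa$ for $w^0$ and $\mathbf S^0$. It is therefore at most $2\kappa$ for $w$ and $\mathbf S$. Every term is at least $-\kappa/K$, so every term is at most $3\kappa$.

(ii) Fix weights that represent $w$. Let $\nu$ be the weight in scenario $i$ of the sites not attached to $S_i$. Then $\nu/m-\kappa\le3\kappa$, so $\nu\le4m\kappa=1/(5D^2)$. In particular, some site is attached to $S_i$, so $S_i$ is a mode. Also $\operatorname{dist}(x,A_i(S_i))\le\nu D\le1/(5D)$.

(iii) Take $w$ in the intersection, and let $S_j\ne S'_j$. By the estimate in (ii), the sites attached to both modes carry weight at least $1-2/(5D^2)$. So the two modes share a door, and its position $p$ satisfies $\|x-p\|\le2/(5D)$. Doors of different cells are at distance at least $1$, so $j$ is unique.

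By (ii), $p$ lies within $3/(5D)$ of every $A_i(S_i)$. Each region is an axis-parallel rectangle or a segment of length at most $D$, with integer vertices. The distance from an integer point to such a set is either $0$ or at least $1/D$. Hence $p\in Z(\mathbf S)$. ∎

**Proposition 8.** *Let $d=2$ and $\theta\ge(m+1)K\omega/\kappa$. Suppose that an $\omega$-descent sequence leads from $w^0$ to a KKT point $w^*$. Then $x^*=\theta\,p(\mathbf S^T)$. Moreover, the first-stage part of its polygonal path comes within $\theta/2$ of the sets*
$$\theta A_1(S^0_1),\ \theta A_1(S^1_1),\ \dots,\ \theta A_1(S^T_1),$$
*in this order.*

*Proof.* Rescale to $\theta=1$, so that $(m+1)\omega\le\kappa/K$. Project the polygonal path onto $\Phi$. This gives a continuous curve $\Gamma:[0,1]\to\Phi$ from $w^0$ to $w^*$. Since $F$ is $m$-Lipschitz, $F\le F(w^0)+\kappa/K$ on $\Gamma$.

For $t\in[0,1]$, let $\mathcal C_t$ be the set of patterns $\mathbf S$ for which $W(\mathbf S)$ meets $\Gamma([t,1])$. By Lemma 7(i), these finitely many closed sets cover the connected set $\Gamma([t,1])$. By Lemma 7(iii), $\mathcal C_t$ is therefore connected in the graph of moves.

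By Lemma 2, $w^*$ minimizes $F_{\mathbf S^*}$ for some pattern $\mathbf S^*$ active at $w^*$. Both $\mathbf S^0$ and $\mathbf S^*$ lie in $\mathcal C_0$, so $\mathbf S^*$ is legal by Lemma 4. By Lemma 6, it has no forward move. Lemma 5 gives $\mathbf S^*=\mathbf S^T$, and Lemma 6 gives $x^*=p(\mathbf S^T)$.

Put $t_0=0$, and suppose that $\Gamma(t_r)\in W(\mathbf S^r)$ with $r<T$. Then $\mathcal C_{t_r}$ is a connected subset of a tree and contains $\mathbf S^r$ and $\mathbf S^T$. It therefore contains $\mathbf S^{r+1}$. So $\Gamma(t_{r+1})\in W(\mathbf S^{r+1})$ for some $t_{r+1}\ge t_r$. The last assertion follows from Lemma 7(ii), because $1/(5D)+\omega<1/2$. ∎

For fixed $m$ and $M$, the hypothesis holds whenever $\theta\ge CK^3\omega$, with a suitable constant $C$.

## 5 Lower bounds

### 5.1 The number of convex subproblems

We use a binary counter with $M=1$ and $m=6$. Cell $1$ has two right states. On receiving $(1,-1)$, it switches to the other state and sends $(1,1)$. Each cell $1<i<K$ has left states $\mathsf 0,\mathsf 1$, a right state $*$, and the rules
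$$\begin{aligned}(\mathsf 0,(i-1,1))&\mapsto(\mathsf 1,(i-1,-1)),\\ (\mathsf 1,(i-1,1))&\mapsto(*,(i,1)),\\ (*,(i,-1))&\mapsto(\mathsf 0,(i-1,-1)).\end{aligned}\tag{12}$$
Cell $K$ has only the states $\mathsf 0,\mathsf 1$ and the first rule. This is a chain machine.

Start cells $2,\dots,K$ in state $\mathsf 0$. Each signal sent by cell $1$ adds one to the stored binary number and returns, unless all digits are $\mathsf 1$. In that case the machine halts at cell $K$. Hence cell $1$ applies a rule exactly $2^{K-1}$ times.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $\omega\ge0$, and let $\theta>0$ be rational with $\theta\ge CK^3\omega$. In time polynomial in $K$ and the bit length of $\theta$, one can construct an instance of (1) with $m_1=2$ and $m_2=6$ satisfying B1–B3, and a point $w^0\in\Phi$, such that:*

*(i) every $\omega$-descent sequence from $w^0$ to a KKT point has at least $2^K-1$ steps;*

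*(ii) if $\omega\ge\omega_{\rm SDC}$ and SDC starts at $w^0$, then no iterate $w^{t,l}$ with $l<2^K-2$ lies within distance $1$ of a KKT point.*

*Proof.* Apply Proposition 8 to the counter. After scaling, the receiving regions of cell $1$ lie on $v=-\theta$, and its sending regions lie on $v=\theta$. So $v$ takes alternating signs at $2^K$ successive points of the path. A continuous function with $N$ affine pieces changes sign at most $N$ times. This proves (i).

In (ii), Lemma 1 would give an $\omega$-descent sequence to a KKT point with $l+1<2^K-1$ steps, contradicting (i). ∎

DCA produces a $0$-descent sequence. Together with Proposition 3, this shows that the worst-case length of a shortest descent sequence to a KKT point is $2^{\Theta(K)}$. On the same instances, DCA with global recourse takes $O(K^2)$ steps.

**Theorem 10.** *For every $K\ge2$, one can construct in time polynomial in $K$ an instance of (1) with $m_1=1$, $m_2=6$ and $\theta=1$ satisfying B1–B3, and a starting point, from which DCA needs at least $2^K$ steps to reach a KKT point. This holds however ties are broken.*

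*Proof.* Take the counter with $d=1$. By Lemma 6 and induction, $\mathbf S^r$ is the only pattern active at the $r$-th iterate, for every $r\le T$. For $r<T$, Lemma 6 shows that this iterate does not minimize $F_{\mathbf S^r}$. By Lemma 2 it is not a KKT point. Each rule applied by cell $1$ accounts for at least two forward moves, so $T\ge2^K$. ∎

### 5.2 The limit point

The next result shows that the endpoint of the descent cannot be found efficiently by other means either, unless P = PSPACE.

**Theorem 11.** *Fix a PSPACE-complete language $\mathcal A$ and a rational $\omega\ge0$. There are a constant $m$ and a polynomial-time map with the following property. The map sends each word to an instance of (1) with $m_1=2$ and $m_2=m$ satisfying B1–B3, together with a point $w^0\in\Phi$, such that:*

*(i) all KKT points reachable from $w^0$ by $\omega$-descent sequences have the same first-stage part $x^*=(u^*,v^*)$;*

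*(ii) $u^*$ lies in the first quarter of the range of $u$ on $X$ if the word is in $\mathcal A$, and in the last quarter otherwise;*

*(iii) if $\omega\ge\omega_{\rm SDC}$, then for every infinite sequence of outer SDC iterates started at $w^0$, the first-stage parts converge to $x^*$.*

*Proof.* Fix a deterministic one-tape Turing machine that decides $\mathcal A$ in polynomial space. Write its control state into the scanned square, and number the resulting symbols by $[M]$, with $1$ as the blank. One step then replaces each symbol $a$ by $\varphi(b,a,c)$, where $b$ and $c$ are its left and right neighbors and $\varphi$ is a fixed map. Halted tapes stay unchanged. For a given word, choose a polynomial tape length $n\ge3$ such that both end squares stay blank forever.

Put $K:=(M+3)n$. Cell $1$ is as in Sect. 5.1, and cells $n+2,\dots,K$ form the counter (12), started at zero. Cells $i=2,\dots,n+1$ hold the tape. They have left states $a\in[M]$, right states $(b,a)\in[M]^2$, and the rules
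$$\begin{aligned}\bigl(a,(i-1,b)\bigr)&\mapsto\bigl((b,a),(i,a)\bigr),\\ \bigl((b,a),(i,-c)\bigr)&\mapsto\bigl(\varphi(b,a,c),(i-1,-a)\bigr).\end{aligned}$$
We omit the first rule when $a$ contains the accepting control state. This is a chain machine whose $m$ depends only on $M$.

On a rightward sweep, each tape cell records its left neighbor. The counter is then incremented. On the leftward sweep, each tape cell learns its right neighbor and updates its symbol. So one round performs one step of the Turing machine. The end squares are blank, so cell $1$ and the counter see only signals with $|a|=1$.

If the word is accepted, this happens in fewer than $M^n\le2^{K-n-1}$ steps. The chain machine then halts on a rightward signal at an interface $k\le n$, so the first coordinate of $p(\mathbf S^T)$ is
$$10k-1<\tfrac14\cdot10K.$$
Otherwise it halts when the counter overflows, and that coordinate is
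$$10K-11>\tfrac34\cdot10K.$$
Take $d=2$ and $\theta:=1+\lceil(m+1)K\omega/\kappa\rceil$. Proposition 8 gives (i) and (ii).

For (iii), the outer iterates are bounded by Lemma 1. Each accumulation point is a KKT point by the convergence theorem of [1]. Some iterate lies within distance $1$ of it, so by Lemma 1 it is reachable by an $\omega$-descent sequence. By (i), its first-stage part is $x^*$. ∎

By Proposition 3, a global minimizer of each of these instances can nevertheless be computed in polynomial time.

### 5.3 Observations and extensions

**(I) Other penalties.** Only the concave kink of $P$ is needed for the exponential bound.

**Corollary 12.** *Suppose that $\psi=\min\{\psi_1,\psi_2\}$ near $b\in\mathbb R$, where $\psi_1,\psi_2$ are continuously differentiable, $\psi_1(b)=\psi_2(b)$, and $a_1:=\psi_1'(b)>\psi_2'(b)=:a_2$. For every $K\ge2$, there is a linearly constrained two-stage program with $m_1=2$, $m_2=6$ and second-stage cost $\sum_k\psi((y)_k)$, and a starting point, from which every $0$-descent sequence to a KKT point has at least $2^K-1$ steps.*

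*Proof.* Use the counter instance with $d=2$ and $\theta=1$, but put $y_i=be+\delta z_i$ for a small $\delta>0$. Work in the coordinates $(x,z_1,\dots,z_K)$. Since $e^Tz=0$, uniformly on the feasible set,
$$\sum_k\psi\bigl(b+\delta(z)_k\bigr)=m\psi(b)-\delta(a_1-a_2)\max_Sz(S)+o(\delta).$$
For small $\delta$, a $0$-descent sequence of the new problem is therefore an $\omega$-descent sequence of the old one, with $\omega=\kappa/((m+1)K)$.

Every limiting subgradient of the new cost with respect to $y$ has the form $a_1e-(a_1-a_2)\mathbf 1_S+o(1)$, where $S$ is active in the old problem. The minimizers of a slightly perturbed linear form on a polytope also minimize the unperturbed form. There are finitely many patterns, so for small $\delta$ every new KKT point is an old one. The proof of Theorem 9(i) now applies. ∎

The Moreau envelope of $\gamma\|\cdot\|_0$ has this form, with $\psi(t)=\min\{t^2/(2\rho),\gamma\}$. So for any fixed $\gamma,\rho>0$, the bound applies to the approximate problem (MEAP) that [1] associates with $\ell_0$ recourse. We make no such claim for the unsmoothed $\ell_0$ problem.

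**(II) Warm starts.** Algorithm 1 of [1] restarts each outer iteration from the initial point. Suppose instead that it continues from the current point and solves its subproblems exactly. The function $F_\rho+m_2\rho/2$ majorizes $F$ and is nondecreasing in $\rho$. The whole run is therefore an $(m_2\rho_0/2)$-descent sequence. Theorems 9 and 11 still apply, with $l$ counting all subproblems solved so far.

**(III) Scope.** The objective changes by exponentially small amounts along our corridors, so there is no conflict with polynomial bounds in a residual tolerance, such as [4]. The starting point is part of the construction. The SDC statements require a cap that is large relative to $\rho_0$, $\eta_1\rho_0$ and $\eta_2$. Methods that jump across barriers of the level set are not covered, and Proposition 3 shows that they cannot be.

## 6 Conclusions

For two-stage programs with stages of fixed size, convergence of SDC to KKT points cannot be strengthened to a polynomial bound in the number of scenarios by changing the convex majorants or the subproblem solver. Two first-stage variables suffice to make every descent path exponentially long, and to make its endpoint PSPACE-hard to locate. Solving the small second-stage problems globally removes the obstruction for the class (1). With one first-stage variable we have proved the exponential bound only for DCA. Whether a polynomially short descent sequence always exists in that case remains open.

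## References

[1] C. Zhang, D. Wang: A successive difference-of-convex method for a class of two-stage nonconvex nonsmooth stochastic conic program via SVI. arXiv:2603.03787 (2026)

[2] T. Liu, T.K. Pong, A. Takeda: A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. Math. Program. 176 (2019)

[3] H. Li, Y. Cui: A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269

[4] H. Zhang, N. Marumo, T.K. Pong, A. Takeda: Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond. arXiv:2512.24059

[5] S. Gratton, Ph.L. Toint: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970 (2026)

[6] T. Pham Dinh, H.A. Le Thi: Convex analysis approach to d.c. programming: theory, algorithms and applications. Acta Math. Vietnam. 22 (1997)

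[7] T. Zhang: Analysis of multi-stage convex relaxation for sparse regularization. J. Mach. Learn. Res. 11 (2010)

[8] A. Vattani: k-means requires exponentially many iterations even in the plane. Discrete Comput. Geom. 45 (2011)

[9] T. Roughgarden, J.R. Wang: The complexity of the k-means method. In: Proc. ESA (2016)

[10] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani: The complexity of computing KKT solutions of quadratic programs. In: Proc. STOC (2024); arXiv:2311.13738

[11] A. Kontogiannis, I. Panageas, V. Pollatos: The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285 (2026)

[12] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2 (2018)

[13] J. Fearnley, R. Savani: The complexity of the simplex method. In: Proc. STOC (2015)

[14] C.H. Bennett: The thermodynamics of computation: a review. Int. J. Theor. Phys. 21 (1982)

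[15] H.R. Lewis, C.H. Papadimitriou: Symmetric space-bounded computation. Theor. Comput. Sci. 19 (1982)

[16] A. Schrijver: Theory of Linear and Integer Programming. Wiley (1986)

[17] H. Edelsbrunner, J. O'Rourke, R. Seidel: Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput. 15 (1986)
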